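# Weak Convergence and Variance Reduction in the Forward Intensity Model without Increment Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval prediction with the log-linear forward intensity model rests on a limit theorem for its function-valued coefficients. The available theorem concerns the composite likelihood estimator and assumes that the covariates are Lipschitz in mean. We construct an estimator that converges weakly at rate root-$n$, uniformly over a bounded range of horizons, without any increment condition. We assume a correctly specified model, bounded coefficients, bounded left-continuous covariates and a nondegenerate design. Under these assumptions the composite likelihood estimator can converge arbitrarily slowly in the uniform norm. The limiting covariance of the new estimator never exceeds that of composite likelihood, and it attains the convolution bound for the first-order tangent space of the model. For finite-state Markov covariates without administrative censoring, this is the Cramér–Rao bound of the parametric Markov model. We also prove weak convergence of the composite likelihood estimator under a logarithmic condition with a sharp exponent, and we correct its published covariance.

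**Keywords:** forward intensity, function-valued parameter, landmarking, semiparametric efficiency, weak convergence

## 1. Introduction

Dynamic prediction asks when an event will occur, given what is known about a subject at a landmark time. Landmark and partly conditional models regress the future hazard directly on the current covariates (Zheng and Heagerty, 2005; van Houwelingen, 2007). The forward intensity model of Duan et al. (2012) does so with coefficients that depend on the prediction horizon. Predictive probabilities integrate over the horizon, so their uncertainty depends on the whole estimated coefficient function.

Wang et al. (2026, Theorem 1) state a functional central limit theorem for the composite likelihood estimator of this function. It is the strongest result for this model that we know of. They assume that the covariate process satisfies
$$E|Z(t)-Z(s)|^q\le K|t-s|^q\quad\text{for some }q\ge1,\tag{1}$$
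which forces paths of finite variation. They do not study efficiency, although landmarking is known to lose precision relative to a correct joint model (Putter and van Houwelingen, 2022).

We improve their theorem in three ways. Throughout, the model is correctly specified, the coefficients are bounded, the covariates are bounded and left-continuous, and the design is nondegenerate.

1. We give an estimator that converges weakly with **no increment condition** (Theorem 2). In the same generality, composite likelihood has no uniform rate at all (Proposition 8).
2. The new limit has **covariance no larger** than that of composite likelihood, and it is optimal among estimators that are regular along the first-order tangent space (Theorems 2 and 4). For finite-state Markov covariates without administrative censoring, it matches parametric maximum likelihood (Proposition 5). In one example the variance at horizon $u$ falls by the factor $e^{3u}$.
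3. For composite likelihood itself, we replace (1) by a **logarithmic condition with a sharp exponent**, imposed only on covariate directions that have no effect on the intensities (Theorem 3). We also show that the event and censoring estimators need not be asymptotically independent, contrary to the published covariance (Proposition 7).

The main tool is that the model itself regularizes the covariates that matter (Proposition 1).

Several ingredients come from earlier work. Replacing future events by a fitted instantaneous hazard is the idea of Nielsen (2000) and Bagkavos et al. (2025), who use kernel methods under a Markov-type assumption. Compatibility of predictions across landmarks was formulated by Jewell and Nielsen (1993). Maystre and Russo (2022) use it in discrete time and report empirical gains in precision. Our final estimation step is a regularized projection on moment conditions, following Carrasco and Florens (2000); see Chen and Santos (2018) for the efficiency theory. That finite-dimensional structure can force regularity is familiar from term structure models (Filipović, 2000). Among related results, Chan and Wang (2010) treat processes of bounded variation aligned backward from a failure time, and Sandqvist (2026) proves consistency, without rates, for a nonparametric landmark estimator.

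Section 2 presents the model and the regularity it implies. Section 3 gives the estimators and their limit theory. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. The Forward Intensity Model

### 2.1 Forward Intensity

Let $T$ be the event time and $C$ a random censoring time. Put $\xi=T\wedge C>0$, with $J=1$ if $T<C$ and $J=2$ otherwise. The $p$-dimensional covariate process $Z$ and the processes $I\{\xi\le t,J=j\}$ are adapted to a filtration $(\mathcal F_t)$. We set $Z(t)=0$ for $t\le0$.

Fix a maximal horizon $\tau>0$. The parameter is $\theta_0=(\theta_{01},\theta_{02})=(\alpha_0,\beta_0):[0,\tau]\to\mathbb R^{2p}$. Define
$$\lambda_j(u,z)=e^{\theta_{0j}(u)^\top z},\qquad S(u,z)=e^{-\int_0^u(\lambda_1+\lambda_2)(v,z)dv},\qquad F_j(u,z)=\int_0^uS(v,z)\lambda_j(v,z)dv.$$
The model states that, for all $t>0$, $u\in[0,\tau]$ and $j=1,2$,
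$$P(\xi\le t+u,\ J=j\mid\mathcal F_t)=F_j(u,Z(t))\quad\text{on }\{\xi>t\}.\tag{2}$$
This follows from the log-linear intensities and the conditional independence of $T$ and $C$ assumed by Wang et al. (2026). We use only (2).

The administrative censoring time $\tilde C\in(0,\infty]$ is $\mathcal F_0$-measurable. Write $X=\xi\wedge\tilde C$, $\delta_j=I\{\xi\le\tilde C,J=j\}$, $N_j(t)=\delta_jI\{X\le t\}$ and $Y(t)=I\{X\ge t\}$. Besides (2), we assume the following.

**(C1)** The function $\theta_0$ is bounded and measurable.

**(C2)** The process $Z$ is bounded by a constant and has left-continuous paths.

**(C3)** The matrix $E\int_0^{(X-\tau)_+}Z(t)Z(t)^\top dt$ is positive definite.

The boundedness assumptions and (C3) are those of Wang et al. (2026). Left-continuity only selects a version of any process satisfying (1).

We write $|\cdot|$ for the Euclidean, $\ell^2$ or Hilbert–Schmidt norm, and $\|\cdot\|_\infty$ for the supremum over $[0,\tau]$. The positive constants $K$ and $c$ may change from line to line.

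### 2.2 Regularity Implied by the Model

By the next result, $\theta_0$ has a continuous version, which we always use. Let $V$ be the linear span of all the vectors $\theta_{0j}(u)$, and let $\Pi$ be the orthogonal projection onto $V$. Define
$$O_h(t)=\sup_{t\le s\le t+h,\ s<X}|\Pi\{Z(s)-Z(t)\}|,\qquad w_1(h)=E\int_0^XO_h(t)^2dt.$$
Define $w_0(h)$ in the same way, with $\mathrm{Id}-\Pi$ in place of $\Pi$. Thus $w_1$ measures the oscillation of the covariates that affect some forward intensity, and $w_0$ measures the rest.

**Proposition 1** *Under (2) and (C1)–(C3), $\theta_0$ agrees almost everywhere with a function that is Hölder continuous of order $1/2$. Moreover, $w_1(h)\le Kh$ for $0<h\le1$.*

The reason is that predictive probabilities for a fixed target date are martingales in the landmark time, and they determine $\Pi Z$ in a Lipschitz manner.

## 3. Methodology

### 3.1 Data and Estimation

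We observe $n$ independent copies of $D=\{X,\delta_1,\delta_2,Z(t):t\le X\}$. Let $\mathbb P_n$ be their empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. For $\gamma\in\mathbb R^p$, put
$$A(u,\gamma)=\int_0^{(X-u)_+}Z(t)e^{\gamma^\top Z(t)}dt,\qquad B_j(u)=\delta_jZ(X-u),\qquad \bar B(u,\gamma)=\int_0^XZ(t-u)e^{\gamma^\top Z(t)}dt.$$
The composite likelihood estimator $\hat\theta_n$ solves $\mathbb P_nA(u,\hat\theta_{nj}(u))=\mathbb P_nB_j(u)$.

**The compensated estimator.** The term $B_j(u)$ reads the covariate at a single instant and inherits its roughness. We replace it by its fitted compensator, defining $\tilde\theta_n$ by
$$\mathbb P_nA(u,\tilde\theta_{nj}(u))=\mathbb P_n\bar B(u,\hat\theta_{nj}(0)).\tag{3}$$
Note that $\tilde\theta_n(0)=\hat\theta_n(0)$. An estimator is set to zero when its defining equations have no unique solution.

Write $\gamma_j=\theta_{0j}(0)$, and let $\nabla$ denote differentiation in $\gamma$. Define
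$$\psi_j(u)=B_j(u)-A(u,\theta_{0j}(u)),\qquad e_j(u)=\bar B(u,\gamma_j)-A(u,\theta_{0j}(u)),$$
$$W_j(u)=P\nabla A(u,\theta_{0j}(u)),\qquad L_j(u)=P\nabla\bar B(u,\gamma_j).$$
The influence functions of $\hat\theta_n$ and $\tilde\theta_n$ will be $\phi^c=(\phi^c_1,\phi^c_2)$ and $\phi=(\phi_1,\phi_2)$, where
$$\phi_j^c(u)=W_j(u)^{-1}\psi_j(u),\qquad \phi_j(u)=W_j(u)^{-1}\{e_j(u)+L_j(u)W_j(0)^{-1}\psi_j(0)\}.\tag{4}$$

**The projected estimator.** Consider the residuals
$$r_j(t,u;\theta)=N_j(t+u)-N_j(t)-\int_0^uY(t+v)e^{\theta_j(v)^\top Z(t)}dv.$$
Applying (2) at the horizon $u\wedge(\tilde C-t)_+$ gives $E\{r_j(t,u;\theta_0)\mid\mathcal F_t\}=0$.

Enumerate all quadruples $(j_k,t_k,u_k,H_k)$ of the following form. The index $j_k$ is 1 or 2, and $t_k>0$ and $u_k\in(0,\tau]$ are rational. The variable $H_k$ is the indicator that $Z$ lies in given open rational boxes at finitely many rational times up to $t_k$; the choice $H_k=1$ is allowed. Define the $\ell^2$-valued moment function
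$$m(\theta)=\big(2^{-k}H_k\,r_{j_k}(t_k,u_k;\theta)\big)_{k\ge1}.$$
It is observable, because $r_j(t,u;\theta)=0$ unless $X>t$. Its negative derivative is the operator $\dot m(\theta):L^2([0,\tau];\mathbb R^{2p})\to\ell^2$ given by
$$\{\dot m(\theta)\dot\theta\}_k=2^{-k}H_k\int_0^{u_k}Y(t_k+v)e^{\theta_{j_k}(v)^\top Z(t_k)}Z(t_k)^\top\dot\theta_{j_k}(v)dv.$$
Put $\Gamma=P\dot m(\theta_0)$, $\zeta=m(\theta_0)-\Gamma\phi$ and $\Sigma=P\zeta\zeta^\top$.

A hat on $\phi,\zeta,\Sigma,\Gamma,W_j,L_j,e_j$ or $\psi_j$ means that $(P,\theta_0)$ is replaced by $(\mathbb P_n,\tilde\theta_n)$. Our final estimator is
$$\theta_n^*(u)=\tilde\theta_n(u)+\mathbb P_n\hat\phi^*(u),\qquad \hat\phi^*(u)=\hat\phi(u)-\mathbb P_n\{\hat\phi(u)\hat\zeta^\top\}(\hat\Sigma+\epsilon_n\mathrm{Id})^{-1}\hat\zeta,\tag{5}$$
where $\epsilon_n\to0$ and $n^{1/6}\epsilon_n\to\infty$ are deterministic. Thus $\hat\phi^*$ is the residual of a ridge regression. Keeping only the first $n$ coordinates of $\hat\zeta$ makes the computation finite and changes none of the bounds in the proofs.

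### 3.2 Weak Convergence

Let $Q$ be the orthogonal projection in $L_2(P)$ onto the closed span of the coordinates of $\zeta$, and let $\phi^*(u)=\phi(u)-Q\phi(u)$. Write $\rho^c$, $\rho$ and $\rho^*$ for the covariance kernels of $\phi^c$, $\phi$ and $\phi^*$; for example, $\rho^*(u,v)=P\phi^*(u)\phi^*(v)^\top$. Weak convergence refers to $\ell^\infty([0,\tau])^{2p}$.

**Theorem 2** *Assume (2) and (C1)–(C3).*

*(i) Almost surely $\|\tilde\theta_n-\theta_0\|_\infty\to0$, and $\sqrt n(\tilde\theta_n-\theta_0)$ converges weakly to a continuous centered Gaussian process with covariance $\rho$.*

*(ii) The process $\sqrt n(\theta^*_n-\theta_0)$ converges weakly to a continuous centered Gaussian process with covariance $\rho^*$.*

*(iii) The kernels $\rho^c-\rho^*$ and $\rho-\rho^*$ are nonnegative definite.*

For composite likelihood, some condition on the increments remains necessary, but only in the directions orthogonal to $V$.

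**Theorem 3** *Under (2) and (C1)–(C3), $\|\hat\theta_n-\theta_0\|_\infty\to0$ almost surely. Suppose also that*
$$w_0(h)=O\{\log^{-a}(1/h)\}\quad\text{as }h\downarrow0,\text{ for some }a>1.\tag{6}$$
*Then $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly to a continuous centered Gaussian process with covariance $\rho^c$.*

Condition (6) is automatic when $V=\mathbb R^p$. It also follows from (1). Indeed, under (1) the expected variation of $Z$ on $[t,t+h]$ is at most $Kh$, so the exponential tail of $X$ (Lemma 9) gives
$$w_0(h)\le K\int_0^\infty\min\{h,P(X>t)\}dt=O\{h\log(1/h)\}.$$
The same bound, with $h^{2H}$ in place of $h$, shows that $(\mathrm{Id}-\Pi)Z$ may be a bounded Lipschitz function of a fractional Brownian motion with any Hurst index $H$.

The diagonal blocks of $\rho^c$ agree with those of Wang et al. (2026). Its off-diagonal block is $W_1(u)^{-1}P\{\psi_1(u)\psi_2(v)^\top\}W_2(v)^{-1}$, which need not vanish.

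### 3.3 Efficiency

Suppose a family of laws has score $g$ at $P$ and satisfies (2) with coefficients whose derivative is $\dot\theta$. Differentiating the moment equations gives
$$P\{m(\theta_0)g\}=\Gamma\dot\theta.\tag{7}$$
The *first-order tangent space* $\mathcal T$ consists of all centered $g\in L_2(P)$ that satisfy (7) for some $\dot\theta\in L^2$. By Lemma 13, this $\dot\theta$ is unique and has a continuous version $\dot\theta_g$.

For $g\in\mathcal T$, let $P_{n,g}$ have $P$-density proportional to $2/\{1+\exp(-2g/\sqrt n)\}$. Fix finitely many horizons. An estimator $\bar\theta_n$ is *regular along $\mathcal T$* if, at these horizons, $\sqrt n(\bar\theta_n-\theta_0)-\dot\theta_g$ has the same limit law under $P_{n,g}^n$ for every $g\in\mathcal T$.

**Theorem 4** *Under (2) and (C1)–(C3), the estimators $\hat\theta_n$, $\tilde\theta_n$ and $\theta_n^*$ are regular along $\mathcal T$. The limit law of any estimator that is regular along $\mathcal T$ is the convolution of the limit law of $\theta_n^*$ with some probability measure.*

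We do not claim that every element of $\mathcal T$ is the score of a family satisfying (2) exactly. In the following case the bound is nevertheless that of an exact parametric submodel.

**Proposition 5** *Let $\tilde C=\infty$. Consider a time-homogeneous Markov chain with $p$ transient states and two absorbing states, the latter representing $J=1$ and $J=2$. Suppose every transient state can be visited and has a positive rate into each absorbing state. Let $\xi$ be the absorption time, and let $Z(t)$ be the indicator vector of the transient state occupied just before $t$. Then (2) and (C1)–(C3) hold. Moreover, $\rho^*$ is the Cramér–Rao bound for $\theta_0$ in the parametric model whose unknowns are the nonzero transition rates.*

The estimator (5) attains this bound without using the Markov assumption.

### 3.4 Interval Estimations for Predictive Probabilities

Fix $z\in\mathbb R^p$ and $u\le\tau$, and let $F_1^*(u,z)$ be $F_1(u,z)$ evaluated at $\theta_n^*$. Put
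$$k_j(v)=\lambda_j(v,z)\big[I\{j=1\}S(v,z)-F_1(u,z)+F_1(v,z)\big].$$

**Proposition 6** *Under (2) and (C1)–(C3), $\hat\rho^*(u,v)=\mathbb P_n\hat\phi^*(u)\hat\phi^*(v)^\top$ converges to $\rho^*(u,v)$ in probability, uniformly on $[0,\tau]^2$. Moreover, $\sqrt n\{F_1^*(u,z)-F_1(u,z)\}\rightsquigarrow N(0,\sigma^2)$, where*
$$\sigma^2=\sum_{j,l=1}^2\int_0^u\int_0^uk_j(v)k_l(v')\,z^\top\rho^*_{jl}(v,v')z\,dv\,dv'.$$
*The plug-in estimator of $\sigma^2$ is consistent.*

When $\sigma>0$, Wald intervals therefore have asymptotically nominal coverage. By Theorem 2(iii), $\sigma^2$ is at most the corresponding variance computed from $\rho^c$.

## 4. Examples

In both examples $\tilde C=\infty$. Subscripts outside parentheses denote coordinates.

### 4.1 A Two-State Covariate

A subject starts in state 1 and moves permanently to state 2 at rate 1. Let $Z$ be the state indicator vector. The hazard of $T$ is 1 in state 1 and 2 in state 2. The time $C$ is standard exponential and independent of $(T,Z)$. Then
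$$\alpha_0(u)=\Big(\log\frac{1+2u}{1+u},\ \log2\Big)^\top,\qquad\beta_0=0.$$
All assumptions of Wang et al. (2026) hold, with $q=1$ in (1).

**Proposition 7** *In this example, the asymptotic covariance of $\sqrt n\,(\hat\alpha_n(u))_1$ and $\sqrt n\,(\hat\beta_n(0))_2$ is*
$$-\frac{9u^2}{2(1+u)(1+2u)}.$$
*The asymptotic variance of $\sqrt n\,(\hat\alpha_n(u))_2$ is $9e^{3u}/2$, whereas that of $\sqrt n\,(\alpha_n^*(u))_2$ is $9/2$.*

Theorem 1 of Wang et al. (2026) gives zero for this covariance. The proof of their Lemma 10 factorizes the conditional expectation of a product of an event residual and a censoring residual. Conditional independence of $T$ and $C$ does not justify this, since both residuals contain the at-risk indicator.

### 4.2 A Rapidly Switching Covariate

Let $p=1$, and let $T$ and $C$ be standard exponential. For $t>0$, let $Z(t)=\eta_{\lceil\nu t\rceil}$, where $\eta_1,\eta_2,\ldots$ are symmetric random signs and $\nu$ is a random positive integer. All these variables are independent. Then (2) and (C1)–(C3) hold with $\theta_0=0$, so Theorem 2 applies whatever the law of $\nu$.

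**Proposition 8** *(i) If $P(\nu\ge k)=1/\log_2(k+1)$, then (6) holds with $a=1$, but $\sqrt n\,\hat\alpha_n$ has no tight weak limit.*

*(ii) For every positive sequence $\varepsilon_n\to0$, there is a law of $\nu$ under which $\|\hat\alpha_n\|_\infty/\varepsilon_n\to\infty$ in probability.*

Part (i) resembles the logarithmic obstruction to weak convergence of empirical characteristic functions (Marcus, 1981).

## 5. Discussion

The increment condition and the excess variance in the existing theory both come from the choice of estimator. Compensation removes the first, and projection removes the second.

Both steps rely on (2) being correct. This is a substantial restriction, as Proposition 1 itself shows. Our results also require bounded, continuously observed covariates and fixed $p$ and $\tau$. We have not studied misspecification, finite-sample performance, or data-driven choices of $\epsilon_n$ and of the ordering of the moment conditions.

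## Appendix A. Technical Proofs

We write $r_j(t,u)=r_j(t,u;\theta_0)$. Almost sure and weak convergence are understood in the outer sense where necessary.

### A.1 Proof of Proposition 1

**Lemma 9** *The time $\xi$ has no atoms, and $P(\xi>t)\le Ke^{-ct}$. The function $\theta_0$ has a continuous version. For this version, $P\psi_j(u)=Pe_j(u)=0$ for all $u$, and $u\mapsto\psi_j(u)$ is continuous in $L_2(P)$. With $\mu_j(t)=Y(t)e^{\gamma_j^\top Z(t)}$,*
$$E\int H\,dN_j=E\int_0^\infty H(t)\mu_j(t)dt\tag{8}$$
*for every bounded, adapted, left-continuous $H$.*

**Proof** The $\lambda_j$ are bounded above and away from zero on the range of $Z$. The first two claims therefore follow from (2).

Approximate $H(t)I\{\tilde C\ge t\}$ on each interval $(k/l,(k+1)/l]$ by its value at $k/l$. By (2) and dominated convergence,
$$E\int H\,dN_j=\lim_{l\to\infty}\sum_{k\ge1}E\big[H(k/l)I\{\tilde C\ge k/l,\ \xi>k/l\}F_j(1/l,Z(k/l))\big].\tag{9}$$
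For $H\ge0$, this gives $E\int H\,dN_j\le KE\int_0^XH(t)dt$. Hence
$$P|B_j(u)-B_j(v)|^2\le KE\int_0^X|Z(t-u)-Z(t-v)|^2dt.$$
By continuity of translation in $L^2$, the right side tends to zero uniformly as $|u-v|\to0$.

For $w\ge0$, Fubini's theorem gives
$$\int_0^\infty Z(t-w)r_j(t,u)dt=\int_0^u\Big\{B_j(w+v)-\int_0^\infty Y(t+v)Z(t-w)\lambda_j(v,Z(t))dt\Big\}dv.\tag{10}$$
At $w=0$ the right side is $\int_0^u\psi_j(v)dv$, and the left side has mean zero. So $PB_j(v)=PA(v,\theta_{0j}(v))$ for almost every $v$.

By (C3), $P\nabla A(u,\gamma)\succeq c\,\mathrm{Id}$ for bounded $\gamma$, uniformly in $u$. Also, $PA(u,\gamma)$ is Lipschitz in $u$. Thus, for $u$ and $v$ outside a null set,
$$|\theta_{0j}(u)-\theta_{0j}(v)|\le K\{|PB_j(u)-PB_j(v)|+|u-v|\}.\tag{11}$$
This yields the continuous version. The $L_2$-continuity of $\psi_j$ and the identity $P\psi_j\equiv0$ follow.

For this version, $lF_j(1/l,z)\to e^{\gamma_j^\top z}$ uniformly for bounded $z$, so (9) gives (8). Taking $H(t)=Z(t-u)$ shows that $PB_j(u)=P\bar B(u,\gamma_j)$, and hence $Pe_j(u)=0$. ∎

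**Lemma 10** *For $z,z'$ in a fixed bounded set,*
$$|\Pi(z-z')|^2\le K\sum_j\int_0^\tau\{F_j(u,z)-F_j(u,z')\}^2du.$$

**Proof** Put $d=\Pi(z-z')$, and write $\Delta f(u)=f(u,z)-f(u,z')$. By the mean value theorem and the definition of $V$,
$$\sum_j\int_0^\tau\Delta\lambda_j(u)\,\theta_{0j}(u)^\top d\,du\ge c\sum_j\int_0^\tau\{\theta_{0j}(u)^\top d\}^2du\ge c_0|d|^2$$
for some $c_0>0$. Also, $|\Delta\lambda_j|\le K|d|$.

Choose continuously differentiable functions $\chi_j$ with $\chi_j(\tau)=0$ that are close to $\theta_{0j}$ in $L^1$. If they are close enough, replacing $\theta_{0j}$ by $\chi_j$ changes the left side by at most $c_0|d|^2/2$. This choice does not depend on $z$ or $z'$. Let $\Lambda_j(u,z)=\int_0^u\lambda_j(v,z)dv$. Integration by parts gives
$$c_0|d|^2/2\le K|d|\sum_j\|\Delta\Lambda_j\|_{L^2}.$$

Next, $\Lambda_j=\int dF_j/S$, where $S=1-F_1-F_2\ge c$. Therefore
$$\Delta\Lambda_j(u)=\frac{\Delta F_j(u)}{S(u,z)}-\int_0^u\Delta F_j(v)\,d_v\frac1{S(v,z)}+\int_0^u\Delta\Big(\frac1S\Big)(v)\,d_vF_j(v,z').$$
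Both integrators are Lipschitz in $v$, and $|\Delta(1/S)|\le K\sum_l|\Delta F_l|$. Hence $\|\Delta\Lambda_j\|_{L^2}\le K\sum_l\|\Delta F_l\|_{L^2}$, which proves the lemma. ∎

**Proof of Proposition 1:** Let $M_j^r(s)=P(\xi\le r,J=j\mid\mathcal F_s)$. For $s>(r-\tau)_+$, the model provides the jointly measurable version
$$M_j^r(s)=I\{\xi\le s\wedge r,J=j\}+I\{\xi>s\}F_j((r-s)_+,Z(s)).$$
If $0<t\le s\le t+h$ and $s<X$, it follows that
$$|F_j(u,Z(s))-F_j(u,Z(t))|\le|M_j^{t+u}(s)-M_j^{t+u}(t)|+Kh.$$
By left-continuity, the supremum defining $O_h(t)$ may be taken over rational $s$. Put $v_j^r(s)=E\{M_j^r(s)^2\}$, which is nondecreasing in $s$. Lemma 10, Doob's inequality and the substitution $r=t+u$ give
$$w_1(h)\le Kh^2EX+K\sum_j\int_0^\infty\int_{(r-\tau)_+}^r\{v_j^r(t+h)-v_j^r(t)\}dt\,dr.$$
By monotonicity, the inner integral is at most
$$h\{v_j^r(\infty)-v_j^r((r-\tau)_+)\}=h\,E\operatorname{var}\big(I\{\xi\le r,J=j\}\mid\mathcal F_{(r-\tau)_+}\big)\le hP\{\xi>(r-\tau)_+\}.$$
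Integrating over $r$ proves $w_1(h)\le Kh$.

Finally, $\bar B(u,\gamma_j)=\int_0^\infty Z(t)\mu_j(t+u)dt$, and $\gamma_j\in V$. For $|u-v|\le h$, this gives
$$|\bar B(u,\gamma_j)-\bar B(v,\gamma_j)|\le K\int_0^\infty|\mu_j(t+|u-v|)-\mu_j(t)|dt\le Kh+K\int_0^XO_h(t)dt.\tag{12}$$
By the Cauchy–Schwarz inequality, the right side has mean at most $Kh^{1/2}$. Since $PB_j(u)=P\bar B(u,\gamma_j)$, (11) gives Hölder continuity. ∎

### A.2 Proof of Theorem 2

We begin with three lemmas. Say that a class $\{f(u):u\in[0,\tau]\}$ has *modulus* $\kappa$ if its oscillation on each interval of length $h$ is bounded by a variable with second moment at most $\kappa(h)$. Each coordinate of such a class is covered by $\lceil\tau/h\rceil$ brackets of $L_2(P)$-size $2\kappa(h)^{1/2}$.

A class with finite bracketing numbers $N_{[\,]}(\varepsilon)$ is Glivenko–Cantelli. It is Donsker if $\int_0^1\{\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon<\infty$ (van der Vaart, 1998, Theorems 19.4 and 19.5). So $\kappa(h)\to0$ suffices for the first property, and $\kappa(h)=O\{\log^{-a}(1/h)\}$ with $a>1$ suffices for the second.

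**Lemma 11** *The classes $A(u,\theta_{0j}(u))$, $\nabla A(u,\theta_{0j}(u))$ and $e_j(u)$ are Donsker. The class $\nabla\bar B(u,\gamma_j)$ is Glivenko–Cantelli, and $W_j$ and $L_j$ are continuous. For $h\le1$, there is a variable $\Omega_h\le K(1+X)$ such that*
$$\sup_{|u-v|\le h}|e_j(u)-e_j(v)|\le\Omega_h,\qquad P\Omega_h^2\le KP\{\Omega_h(1+X)\}\le Kh^{1/4}.\tag{13}$$

**Proof** By Proposition 1, the first two classes oscillate by at most $K(1+X)h^{1/2}$. In view of (12), we may take
$$\Omega_h=K\Big\{(1+X)h^{1/2}+\int_0^XO_h(t)dt\Big\}.$$
Then $P\Omega_h\le Kh^{1/2}$, and
$$P\{\Omega_h(1+X)\}\le(P\Omega_h)^{1/2}[P\{\Omega_h(1+X)^2\}]^{1/2}\le Kh^{1/4}.$$
The oscillation of $\nabla\bar B(\cdot,\gamma_j)$ is at most $K\sup_{0\le s\le h}\int_0^X|Z(t)-Z(t-s)|dt$. This is bounded by $KX$ and tends to zero pathwise, hence in $L_2(P)$. ∎

**Lemma 12** *Given a random function $y_n$, put $d_n(u)=y_n(u)-\mathbb P_nA(u,\theta_{0j}(u))$. Almost surely for large $n$, the following holds at every $u$ with $|d_n(u)|\le c$. The equation $\mathbb P_nA(u,\gamma)=y_n(u)$ has a unique root $\gamma_n(u)$, and*
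$$|\gamma_n(u)-\theta_{0j}(u)|\le K|d_n(u)|,$$
$$|\gamma_n(u)-\theta_{0j}(u)-W_j(u)^{-1}d_n(u)|\le K|d_n(u)|\{|d_n(u)|+O_P(n^{-1/2})\}.$$
*The $O_P$ term does not depend on $u$.*

**Proof** The map $\gamma\mapsto\mathbb P_nA(u,\gamma)-y_n(u)$ is the gradient of a convex function. By (C3) and the strong law, its Hessian is eventually positive definite everywhere. On the unit ball around $\theta_{0j}(u)$, the Hessian is bounded below by a fixed multiple of $\mathrm{Id}$, simultaneously for all $u$.

When $|d_n(u)|$ is small enough, the function therefore has a unique minimizer, within distance $K|d_n(u)|$ of $\theta_{0j}(u)$. The second bound follows from a Taylor expansion. Here the second derivatives of $A$ are bounded by $KX$, and $\|\mathbb P_n\nabla A(\cdot,\theta_{0j}(\cdot))-W_j\|_\infty=O_P(n^{-1/2})$ by Lemma 11. ∎

**Lemma 13** *We have $\mathcal T=\{g:Pg=0,\ P\zeta g=0\}$. For $g\in\mathcal T$, the solution of (7) is unique, and its continuous version is*
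$$\dot\theta_g(u)=P\phi^c(u)g=P\phi(u)g=P\phi^*(u)g.$$

**Proof** If $P\zeta g=0$, then (7) holds with $\dot\theta=P\phi g$. Conversely, suppose that (7) holds. Then
$$E\{gHr_j(t,u)\}=E\,H\int_0^uY(t+v)\lambda_j(v,Z(t))Z(t)^\top\dot\theta_j(v)dv\tag{14}$$
for each enumerated quadruple. Approximate any $t>0$ from the left by rationals, and any $u$ by rationals. Since $Z$ is left-continuous and $\xi$ has no atoms, both sides pass to the limit. A monotone class argument then extends (14) to all bounded $\sigma\{Z(s):s\le t\}$-measurable $H$.

Take $H=Z(t)$, integrate over $t$, and use (10). This gives $P\psi_j(v)g=W_j(v)\dot\theta_j(v)$ for almost every $v$. So $\dot\theta$ is unique and has the continuous version $P\phi^c(\cdot)g$.

Next take $H=Z(t-w)$, integrate over $t$, divide by $u$, and let $u\downarrow0$. By (10) and the $L_2$-continuity of $B_j$,
$$P[\{B_j(w)-\bar B(w,\gamma_j)\}g]=L_j(w)\dot\theta_j(0)=L_j(w)P\phi_j^c(0)g.$$
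On the other hand, (4) gives
$$W_j(w)\{\phi_j^c(w)-\phi_j(w)\}=B_j(w)-\bar B(w,\gamma_j)-L_j(w)\phi_j^c(0).$$
Hence $P\phi(w)g=\dot\theta(w)$. Substituting this into (7) gives $P\zeta g=0$, and therefore $P\phi^*(w)g=P\phi(w)g$. ∎

**Proof of Theorem 2(i):** Lemma 12 at $u=0$ shows that $\hat\theta_{nj}(0)\to\gamma_j$ almost surely, and that
$$\hat\theta_{nj}(0)-\gamma_j=\mathbb P_n\phi_j^c(0)+O_P(n^{-1}).$$
For equation (3), Taylor expansion gives, uniformly in $u$,
$$d_n(u)=\mathbb P_ne_j(u)+\mathbb P_n\nabla\bar B(u,\gamma_j)\{\hat\theta_{nj}(0)-\gamma_j\}+O\big(|\hat\theta_{nj}(0)-\gamma_j|^2\,\mathbb P_nX\big).$$
By Lemma 11, $\|d_n\|_\infty$ tends to zero almost surely and is $O_P(n^{-1/2})$. Lemma 12 now yields strong consistency and the uniform expansion
$$\tilde\theta_{nj}(u)-\theta_{0j}(u)-\mathbb P_n\phi_j(u)=W_j(u)^{-1}\{(\mathbb P_n-P)\nabla\bar B(u,\gamma_j)\}\{\hat\theta_{nj}(0)-\gamma_j\}+O_P(n^{-1}).\tag{15}$$
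The right side is $o_P(n^{-1/2})$ in the supremum norm, by Lemma 11. It is $O_P(n^{-1})$ in $L^2(du)$, by a variance calculation.

By (4) and Lemma 11, $\mathbb G_n\phi$ converges weakly. A tight Gaussian limit has paths that are continuous in its standard deviation semimetric. Since $u\mapsto\phi(u)$ is $L_2$-continuous, the limit is continuous in $u$. ∎

**Proof of Theorem 2(ii):** Let $\mathcal E$ consist of all coordinates of $e_j(u)$ and $\psi_j(0)$, for $u\in[0,\tau]$ and $j=1,2$. Its elements and $|\zeta|$ are centered or norms of centered variables, and are bounded by $K(1+X)$. For $f\in\mathcal E$, put
$$b_n(f)=(\Sigma+\epsilon_n\mathrm{Id})^{-1}P\zeta f,\qquad \hat b(f)=(\hat\Sigma+\epsilon_n\mathrm{Id})^{-1}\mathbb P_n\hat\zeta\hat f,\qquad Q_nf=b_n(f)^\top\zeta.$$
Define $U:\ell^2\to L_2(P)$ by $Ub=b^\top\zeta$. Then $Q_n=UU^*(UU^*+\epsilon_n\mathrm{Id})^{-1}$. By the spectral theorem, $Q_n$ is a contraction on $L_2(P)$ and converges strongly to $Q$.

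*Step 1: plug-in errors.* On bounded sets of $\theta$, the operator $\dot m(\theta)$ is bounded and Lipschitz in $\|\theta\|_\infty$, in the Hilbert–Schmidt norm. Part (i), Lemma 11 and variance calculations give
$$\|\hat W_j-W_j\|_\infty+\|\hat L_j-L_j\|_{L^2}+|\hat\Gamma-\Gamma|=O_P(n^{-1/2}),\qquad\|\hat L_j-L_j\|_\infty=o_P(1).$$
Consequently
$$|\hat\zeta-\zeta|+\sup_{f\in\mathcal E}|\hat f-f|\le O_P(n^{-1/2})(1+X),\tag{16}$$
with the same $O_P$ factor for all subjects. It follows that $|\hat\Sigma-\Sigma|=O_P(n^{-1/2})$.

The estimating equations imply $\mathbb P_n\hat\phi=0$. A Taylor expansion and the $L^2(du)$ bound in (15) then give
$$\mathbb P_n\hat\zeta=\mathbb P_nm(\tilde\theta_n)=\mathbb P_nm(\theta_0)-\Gamma(\tilde\theta_n-\theta_0)+O_P(n^{-1})=\mathbb P_n\zeta+O_P(n^{-1}).\tag{17}$$

*Step 2: ridge coefficients.* Use a grid of mesh $h$ in $[0,\tau]$. Bound the maximum over the grid by the root of the sum of squares, and use (13) between grid points. This gives
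$$E\sup_{f\in\mathcal E}|(\mathbb P_n-P)\zeta f|\le K\{(nh)^{-1/2}+h^{1/4}\}.\tag{18}$$
The choice $h=n^{-2/3}$ makes the right side $O(n^{-1/6})$. By (16) and the resolvent identity,
$$\sup_{f\in\mathcal E}|\hat b(f)-b_n(f)|=O_P(\epsilon_n^{-1}n^{-1/6}+\epsilon_n^{-2}n^{-1/2})=o_P(1).\tag{19}$$
We also have $\sup_f|b_n(f)|\le K/\epsilon_n$ and $|\mathbb G_n\zeta|=O_P(1)$. Combining these bounds with (17),
$$\sup_{f\in\mathcal E}\big|\sqrt n\,\hat b(f)^\top\mathbb P_n\hat\zeta-\mathbb G_nQ_nf\big|=o_P(1).\tag{20}$$

*Step 3: tightness.* Let $f$ be a coordinate of $e_j(u)-e_j(v)$, and let $h=|u-v|\le1$. By (13),
$$\|Q_nf\|_{L_2(P)}\le Kh^{1/8},\qquad|Q_nf|\le K\epsilon_n^{-1}h^{1/8}(1+X).$$
Rosenthal's (1970) inequality yields
$$E|\mathbb G_nQ_nf|^{16}\le K\{\|Q_nf\|_{L_2(P)}^{16}+n^{-7}P|Q_nf|^{16}\}\le Kh^2(1+n^{-7}\epsilon_n^{-16})\le Kh^2.$$
The processes $\mathbb G_nQ_ne_j(\cdot)$ have continuous paths and bounded variances. Kolmogorov's moment criterion therefore shows that they are tight in $C[0,\tau]$.

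*Step 4: conclusion.* The correction in (5) is linear in $\hat\phi(u)$. Substitute the hatted form of (4), and use (20), Step 3 and the uniform consistency of $\hat W_j$ and $\hat L_j$. This gives, uniformly in $u$,
$$\sqrt n\{\theta_n^*(u)-\theta_0(u)\}=\mathbb G_n(\mathrm{Id}-Q_n)\phi(u)+o_P(1),$$
and the leading term is asymptotically tight. For fixed $u$,
$$E|\mathbb G_n(Q_n-Q)\phi(u)|^2=P|(Q_n-Q)\phi(u)|^2\to0.$$
Thus $\theta_n^*(u)$ is asymptotically linear with influence function $\phi^*(u)$. This identifies the finite-dimensional limits and proves (ii). ∎

**Proof of Theorem 2(iii):** By Lemma 13, the coordinates of $\phi^*(v)$ lie in $\mathcal T$, while those of $\phi^c(u)-\phi^*(u)$ are orthogonal to $\mathcal T$. Hence $\rho^c-\rho^*$ is the covariance kernel of $\phi^c-\phi^*$. The same argument applies to $\phi$. ∎

### A.3 Proof of Theorem 3

On the interval $[u_0,u_0+h]$, the squared oscillation of $B_j$ is at most $4\int H\,dN_j$, where
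$$H(t)=\sup_{u_0\le u\le u_0+h}|Z(t-u)-Z(t-u_0-h)|^2.$$
The process $H$ is an increasing limit of finite maxima, each adapted and left-continuous, so (8) applies to it.

Substitute $t'=t-u_0-h$ in (8). The region $t'\le0$ contributes at most $Kh$, and the region $t'>0$ contributes at most $K\{w_0(h)+w_1(h)\}$. By Proposition 1, $B_j$ therefore has modulus $K\{w_0(h)+h\}$.

A left-continuous function has at most countably many discontinuities. Dominated convergence thus gives $w_0(h)\to0$. Together with Lemma 11, this shows that $\psi_j$ is Glivenko–Cantelli, and that it is Donsker under (6). Lemma 12 with $d_n=\mathbb P_n\psi_j$ proves both claims.

Even without (6), the same lemma shows that $\hat\theta_n(u)$ is asymptotically linear at each fixed $u$, with influence function $\phi^c(u)$. ∎

### A.4 Proof of Theorem 4

The laws $P_{n,g}$ lie on a path that is differentiable in quadratic mean with score $g$. The three estimators are asymptotically linear at fixed horizons. By Le Cam's third lemma and Lemma 13, the limit of each is shifted by $\dot\theta_g$ under $P_{n,g}^n$. This proves regularity.

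At the chosen horizons, consider the functional $P'\mapsto\theta_0+P'\phi^*$ on these paths. Its derivative along $g$ is $\dot\theta_g$, and its gradient $\phi^*$ lies in the linear space $\mathcal T$. For a differentiable functional with a linear tangent space, the convolution theorem (van der Vaart, 1998, Theorem 25.20) states that every regular limit law has as a factor the centered normal law with the covariance of that gradient. Here this covariance is $\rho^*$. ∎

### A.5 Proof of Proposition 5

Identify transient states with their indicator vectors. The Markov property gives (2), with $(\theta_{0j}(u))_x=\log\{\partial_uF_j(u,x)/S(u,x)\}$. These functions are bounded and smooth in the rates. Conditions (C2) and (C3) are immediate.

Let $q_{xy}$ be the rates, $N_{xy}$ the transition counts and $T_x$ the occupation times. The parametric scores span
$$\mathcal T_0=\operatorname{span}\{N_{xy}-q_{xy}T_x\},$$
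and $\mathcal T_0\subset\mathcal T$ by (7). It suffices to show that $\dot\theta_g=0$ whenever $g\in\mathcal T$ is orthogonal to $\mathcal T_0$. Lemma 13 then places $\phi^*(u)$ in $\mathcal T_0$, so it is the parametric efficient influence function.

Fix such a $g$, and put $R_j(t,u)=I\{\xi>t\}\{N_j(t+u)-F_j(u,Z(t))\}$. Direct calculation gives
$$r_j(t,u)=R_j(t,u)+\int_0^u\lambda_j(v,Z(t))\sum_lR_l(t,v)dv.$$
Let $G_j(\cdot,x)$, $j=1,2$, be the continuously differentiable solution of the Volterra system
$$G_j(u,x)+\int_0^u\lambda_j(v,x)\sum_lG_l(v,x)dv=\int_0^uS(v,x)\lambda_j(v,x)(\dot\theta_{gj}(v))_x\,dv.\tag{21}$$
Apply (14) separately on each event $\{Z(t)=x\}$. Uniqueness for (21) gives
$$E\{gHR_j(t,u)\}=E[HI\{\xi>t\}G_j(u,Z(t))].$$

Use this identity at $(t,u+h)$ and at $(t+h,u)$, both times with $H=I\{Z(t)=x\}$. Subtract, integrate over $t$, divide by $h$, and let $h\downarrow0$. At the absorbing state of type $l$, set $F_j=I\{j=l\}$ and $G_j=0$.

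On the left, the factor multiplying $g$ converges to
$$\sum_yN_{xy}\{F_j(u,y)-F_j(u,x)\}-T_x\partial_uF_j(u,x).$$
The convergence holds pathwise. It also holds in $L_2$, since the factor is dominated by a constant times the sum of $X$ and the number of jumps. By Kolmogorov's backward equation, the limit equals
$$\sum_y(N_{xy}-q_{xy}T_x)\{F_j(u,y)-F_j(u,x)\}.$$
This belongs to $\mathcal T_0$, so the left side tends to zero. The right side tends to
$$ET_x\Big[\partial_uG_j(u,x)-\sum_yq_{xy}\{G_j(u,y)-G_j(u,x)\}\Big].$$
Thus $G_j$ solves a homogeneous linear differential equation with $G_j(0,\cdot)=0$. Hence $G_j=0$, and (21) gives $\dot\theta_g=0$. ∎

### A.6 Proof of Proposition 6

By (16) and (19), the difference between $\hat f-\hat b(f)^\top\hat\zeta$ and $f-Q_nf$ tends to zero in $L_2(\mathbb P_n)$, in probability and uniformly over $\mathcal E$.

Products of two elements of $\mathcal E$ form a Glivenko–Cantelli class, by (13) and bracketing. Using (18), we obtain
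$$\sup_{f,f'\in\mathcal E}|(\mathbb P_n-P)\{(f-Q_nf)(f'-Q_nf')\}|=o_P(1)+O_P(\epsilon_n^{-1}n^{-1/6}+\epsilon_n^{-2}n^{-1/2})=o_P(1).$$
The set $\mathcal E$ is compact in $L_2(P)$, so $Q_n\to Q$ uniformly on it. Uniform consistency of $\hat\rho^*$ now follows from (4) and the consistency of $\hat W_j$ and $\hat L_j$.

As a function of $\theta$ in the supremum norm, $F_1(u,z)$ is Fréchet differentiable with derivative $\dot\theta\mapsto\sum_j\int_0^uk_j(v)z^\top\dot\theta_j(v)dv$. The remaining claims follow from Theorem 2(ii) and the delta method. ∎

### A.7 Proof of Proposition 7

Let $\varsigma$ be the time of the move to state 2, so that $P(\varsigma\in ds,\ \xi>\varsigma)=e^{-3s}ds$. Given $\varsigma$ and $\xi>\varsigma$, the variable $R=\xi-\varsigma$ is exponential with rate 3. It is independent of $J$, which equals 1 with probability $2/3$. From state 1, the survival function of $T$ is $(1+u)e^{-2u}$, with hazard $\ell(u)=2-1/(1+u)$.

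We have $(\psi_2(0))_2=I\{\xi>\varsigma\}(\delta_2-R)$. On $\{\xi>\varsigma\}$,
$$(\psi_1(u))_1=\delta_1I\{(u-\varsigma)_+<R\le u\}-\ell(u)\int_{(u-\varsigma)_+}^uI\{R\ge r\}dr-\ell(u)(\varsigma-u)_+.$$
Conditionally on $\varsigma$ and $\xi>\varsigma$, the variable $\delta_2-R$ is centered, and
$$E[\delta_1I\{R\in dr\}(\delta_2-R)]=-2re^{-3r}dr,\qquad E[I\{R\ge r\}(\delta_2-R)]=-re^{-3r}.$$
Therefore
$$P\{(\psi_1(u))_1(\psi_2(0))_2\}=\{\ell(u)-2\}\int_0^ure^{-3r}\,\frac{e^{-3(u-r)}}3\,dr=-\frac{u^2e^{-3u}}{6(1+u)}.$$
The matrices $W_j$ are diagonal, with $(W_1(u))_{11}=(1+2u)e^{-3u}/3$ and $(W_2(0))_{22}=1/9$. This gives the stated covariance.

Next, $(\psi_1(u))_2=I\{\xi>\varsigma+u\}\{\delta_1-2(R-u)\}$. Its variance is $2e^{-3u}/9$, which equals $(W_1(u))_{22}$. This gives the variance $9e^{3u}/2$.

Finally, $(\alpha_0(u))_2$ is the logarithm of the event rate in state 2. Its Cramér–Rao bound is $1/(2ET_2)=9/2$, where $T_2$ is the time spent at risk in state 2. Proposition 5 completes the proof. ∎

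### A.8 Proof of Proposition 8

*(i)* There are at most $\nu X$ switching times in $(0,X)$. Hence
$$w_0(h)\le KE\min(1,\nu h)\le K\{h^{1/2}+P(\nu>h^{-1/2})\}=O\{1/\log(1/h)\}.$$

Consider the horizons $u_i=i/l^2$, $1\le i\le l$, for large $l$. On the event $\{\delta_1=1,X>\tau,\nu\ge l^2\}$, the values $B_1(u_i)$ are conditionally independent signs. This event has probability at least $c/\log l$. Since $A(\cdot,0)$ is 1-Lipschitz, for $i\ne i'$ we have
$$\|\psi_1(u_i)-\psi_1(u_{i'})\|_{L_2(P)}\ge c(\log l)^{-1/2}.$$

Suppose that $\sqrt n\,\hat\alpha_n$ had a tight limit. Multiplying it by $W_1$ would give a tight centered Gaussian process $G$ with the covariance of $\psi_1$. By the $L_2$-continuity in Lemma 9, $G$ would have continuous paths, and its supremum would be integrable. Thus $E\max_i\{G(u_i)-G(0)\}\to0$ as $l\to\infty$.

Sudakov's inequality states that $l$ centered jointly Gaussian variables with pairwise $L_2$-distances at least $d$ have expected maximum at least $cd\sqrt{\log l}$ (Ledoux and Talagrand, 1991, Theorem 3.18). The expectation above is therefore bounded away from zero, a contradiction.

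*(ii)* Enlarging $\varepsilon_n$ and changing finitely many terms, we may assume that it is nonincreasing and that $n^{-1/2}\le\varepsilon_n\le1$. Choose $\nu$ with $P(\nu\ge4^n)=\varepsilon_n^{1/2}$ for all $n\ge1$.

Let $\mathcal I$ be the set of subjects with $\delta_1=1$, $X>\tau$ and $\nu\ge4^n$. With probability tending to one, $|\mathcal I|\ge cn\varepsilon_n^{1/2}$.

Condition on the values of $(X,\delta_1,\nu)$ for all subjects. The variables $B_1(l4^{-n})$, over subjects in $\mathcal I$ and integers $0\le l\le\tau4^n$, are then independent signs. With probability at least $1-(1-2^{-n})^{\tau4^n}\to1$, there is an $l$ at which all subjects in $\mathcal I$ have sign $+1$.

At the first such $l$, the other subjects contribute a conditionally centered sum with variance at most $n$. Also, $\|\mathbb P_nA(\cdot,0)\|_\infty=O_P(n^{-1/2})$ by Lemma 11. Hence $\|\mathbb P_n\psi_1\|_\infty\ge c\varepsilon_n^{1/2}$ with probability tending to one.

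Finally, the estimating equation and the consistency of $\hat\alpha_n$ give
$$\|\mathbb P_n\psi_1\|_\infty\le K\|\hat\alpha_n\|_\infty\,\mathbb P_nX$$
for large $n$. It follows that $\|\hat\alpha_n\|_\infty/\varepsilon_n\to\infty$ in probability. ∎

## References

D. Bagkavos, A. Isakson, E. Mammen, J. P. Nielsen, and C. Proust-Lima. Superefficient estimation of future conditional hazards based on time-homogeneous high-quality marker information. *Biometrika*, 112(2):asaf008, 2025.

M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16:797–834, 2000.

K. C. G. Chan and M.-C. Wang. Backward estimation of stochastic processes with failure events as time origins. *Annals of Applied Statistics*, 4:1602–1620, 2010.

X. Chen and A. Santos. Overidentification in regular models. *Econometrica*, 86:1771–1817, 2018.

J.-C. Duan, J. Sun, and T. Wang. Multiperiod corporate default prediction—a forward intensity approach. *Journal of Econometrics*, 170:191–209, 2012.

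D. Filipović. Invariant manifolds for weak solutions to stochastic equations. *Probability Theory and Related Fields*, 118:323–341, 2000.

N. P. Jewell and J. P. Nielsen. A framework for consistent prediction rules based on markers. *Biometrika*, 80:153–164, 1993.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. B. Marcus. Weak convergence of the empirical characteristic function. *Annals of Probability*, 9:194–201, 1981.

L. Maystre and D. Russo. Temporally-consistent survival analysis. In *Advances in Neural Information Processing Systems 35*, 2022.

J. P. Nielsen. Super-efficient prediction based on high-quality marker information. *ASTIN Bulletin*, 30:295–303, 2000.

H. Putter and H. C. van Houwelingen. Landmarking 2.0: Bridging the gap between joint models and landmarking. *Statistics in Medicine*, 41:1901–1917, 2022.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

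O. L. Sandqvist. Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

H. C. van Houwelingen. Dynamic prediction by landmarking in event history analysis. *Scandinavian Journal of Statistics*, 34:70–85, 2007.

Y. Wang, Z.-S. Ye, and C. Y. Tang. Exploring novel uncertainty quantification through forward intensity function modeling. *Journal of Machine Learning Research*, 27:1–63, 2026.

Y. Zheng and P. J. Heagerty. Partly conditional survival models for longitudinal data. *Biometrics*, 61:379–391, 2005.
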